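\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\epol}{\pi^{\mathrm{e}}}
\newcommand{\bpol}{\pi^{\mathrm{b}}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cmf}{\mathcal{M}^{\mathrm{fix}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathrm{o}_p}
\newcommand{\drcs}{\hat R_{\mathrm{DRCS}}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{An Elementary Proof of Efficiency\\
for Off-Policy Evaluation under a Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
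\maketitle

\begin{abstract}
We consider estimating the value of a policy in a target population from
logged data collected in another population and a sample of target covariates.
Kato, Uehara and Yasui (2020) found the efficiency bound of this problem and
showed that a cross-fitted doubly robust estimator attains it. Their proof
reduces the two samples to one i.i.d.\ sequence, computes tangent spaces, and
invokes the semiparametric convolution theorem. In this paper, we prove the same
result without any of these steps. Double robustness gives an exact formula for
the difference between the policy values of two distributions. From it, we
obtain the bound by completing a square, and we show that no regular estimator
beats the bound by applying the Cauchy--Schwarz inequality to a clipped
estimation error. Finally, we prove attainment by a short form of the usual
cross-fitting argument. The proof quotes no result of semiparametric theory.
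\end{abstract}

\section{Introduction}

A treatment rule or an advertising policy is often assessed with records from
one population and then deployed in another. Estimating its expected reward from
records generated by a different policy is called \emph{off-policy evaluation}
(OPE). When the two populations differ only in the distribution of their
covariates, one speaks of a \emph{covariate shift} \citep{Shimodaira2000}.

The main result of \citet{KUY2020} determines how accurately this estimation can
be done. It has two halves. Their Theorem~1 identifies the efficiency bound,
whether or not the logging distribution is known. Their Theorem~2 shows that a
doubly robust estimator attains it under rate conditions on the nuisance
estimators.

Nearly all the theory behind this result is spent on the first half. The two
sample sizes are fixed by design, so the data are not i.i.d. The original proof
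therefore treats an entire dataset as one observation and imagines independent
copies of it. It then finds a gradient of the policy value, describes the
tangent space of each model, checks that the gradient lies in it, and applies
\citet[Theorem~25.20]{Vaart1998}. The standard proof of that theorem rests in
turn on local asymptotic normality (LAN), the asymptotic representation theorem,
and the parametric convolution theorem; see the formalization by
\citet{Wei2026}. We show that first and second moments suffice instead.

\paragraph{Contributions:}
We give a complete proof of both halves. First, we differentiate the policy
value along every regular submodel by using an exact identity between two
distributions (Section~\ref{sec:bound}). No nuisance function is differentiated.
Second, we deduce the efficiency bound of both models at once, both as a
supremum of Cram\'er--Rao bounds and as a lower bound for all regular estimators
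(Section~\ref{sec:bound}). Third, we derive attainment from the same elementary
facts, for any fixed number of folds and without the original assumption that
the nuisance estimators are bounded (Section~\ref{sec:ope}). The simplification
over earlier work lies in the first two steps, as Section~\ref{sec:compare}
explains. Appendix~\ref{sec:proof} contains the proofs.

\paragraph{Related work:}
For i.i.d.\ sampling, bounds of this type go back to \citet{Hahn1998} and
\citet{Chen2008}. Later work with fixed sample sizes retains the tangent-space
method \citep{Kato2024,Kato2025}. The reduction to i.i.d.\ data can be avoided by
proving LAN for the two samples and applying a general convolution theorem
\citep{McNeney2000}, as \citet{Kawato2026} does for another two-sample
functional. \citet{Chen2026} derive pathwise differentiability from Neyman
orthogonality for general functionals. Their result is the closest to our
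Lemma~\ref{lem:diff}, which uses the stronger property of double robustness of
the estimating function of \citet{Robins1994}.

Our other tools are classical. Least favorable submodels are due to
\citet{Stein1956}, and linear tilts of a density are standard
\citep[Example~25.16]{Vaart1998}. The covariance inequality in our lower bound
is that of \citet{Hammersley1950} and \citet{Chapman1951}; see also
\citet[Lemma~2.1]{Derumigny2023}. The idea of combining information inequalities
with truncation to obtain asymptotic bounds is also not ours
\citep{Brown1992,Liu1993,Pfanzagl2001}. The attainment argument is a condensed
form of the one in \citet{Chernozhukov2018}. \citet{Chernozhukov2023} treat
general linear functionals under a covariate shift in this way, also without
bounded nuisance estimators.

\section{Problem Formulation}
\label{sec:problem}
This section recalls the setting of \citet{KUY2020} and the meaning of
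efficiency.

\subsection{Data-Generating Process}
We observe two independent i.i.d.\ samples, the \emph{historical data} and the
\emph{evaluation data}:
\[
\{(X_i,A_i,Y_i)\}_{i=1}^{\rho n}\sim h(x,a,y)=p(x)\bpol(a\mid x)p(y\mid a,x),
\qquad \{Z_j\}_{j=1}^{(1-\rho)n}\sim q(z).
\]
Here, $X$ and $Z$ are covariates in a common space, $A$ is an action,
$Y\in[0,R_{\max}]$ is a reward, and $\rho\in(0,1)$ is fixed. Densities are taken
with respect to arbitrary $\sigma$-finite measures. The nonparametric model
$\cm$ allows any $p(x)$, $\bpol(a\mid x)$ and $q(z)$, and any $p(y\mid a,x)$ on
$[0,R_{\max}]$. In the model $\cmf\subset\cm$, the factors $p(x)$ and
$\bpol(a\mid x)$ are held at their true values.

\paragraph{Notation:}
The symbol $\E$ denotes expectation under the true distribution. We omit the
arguments of functions when they are clear, and write
$\|\mu\|_2=\E[\mu^2(A,X)]^{1/2}$. For a known evaluation policy $\epol$, we put
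\[
\bar\mu(z)=\int\mu(a,z)\epol(a\mid z)\,\mathrm{d}a,\qquad
f(a,x)=\int y\,p(y\mid a,x)\,\mathrm{d}y,\qquad v=\bar f.
\]

\subsection{Off-Policy Evaluation}
The estimand is the policy value $R=\E[v(Z)]$. We impose the overlap condition
of \citet{KUY2020} on the true distribution.

\begin{assumption}
\label{asm:overlap}
$q(x)=r(x)p(x)$ and $\epol(a\mid x)=w(a,x)\bpol(a\mid x)$, where
$0\le r\le C_1$ and $0\le w\le C_2$.
\end{assumption}

Let $g(a,x)=r(x)w(a,x)$ and $C=C_1C_2$. For every $\mu(a,x)$ with
$\|\mu\|_2<\infty$,
\begin{align}
\E[\mu\,(Y-f)]&=0,\label{eq:residual}\\
\E[\bar\mu(Z)]&=\E[g\mu],\label{eq:transport}\\
\E[\bar\mu(Z)^2]&\le\E[g\mu^2]\le C\|\mu\|_2^2.\label{eq:jensen}
\end{align}
The first relation holds because $f=\E[Y\mid A,X]$, and the second because
$q\epol=g\,p\bpol$. The third follows from Jensen's inequality and the same
change of measure.

\subsection{Preliminaries}

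\paragraph{Regular submodels:}
Consider members of a model indexed by $\theta$ in a neighborhood of
$0\in\mathbb{R}^d$, with the truth at $\theta=0$. A subscript $\theta$ marks the
corresponding quantities. We call this submodel \emph{regular} if there are
square-integrable $\mathbb{R}^d$-valued \emph{scores} $s_1(x,a,y)$ and $s_2(z)$
such that
\begin{equation}
\label{eq:regular}
\int|h_\theta-h-\theta^\top s_1h|+\int|q_\theta-q-\theta^\top s_2\,q|
=o(|\theta|).
\end{equation}
This includes all submodels that are differentiable in quadratic mean. To see
this, square the expansion
$\sqrt{h_\theta}=\sqrt h\,(1+\theta^\top s_1/2)+o_{L^2}(|\theta|)$, and do the
same for $q_\theta$.

\paragraph{Efficiency bound:}
The Fisher information of the whole dataset is $nI$, where
$I=\rho\E[s_1s_1^\top]+(1-\rho)\E[s_2s_2^\top]$. Let $\nabla R$ be the gradient
of $R_\theta$ at $0$. Then $n$ times the Cram\'er--Rao bound of the submodel is
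\begin{equation}
\label{eq:cr}
\nabla R^\top I^{-1}\nabla R
=\sup_{u\in\mathbb{R}^d}\{2u^\top\nabla R-u^\top Iu\}.
\end{equation}
The right side serves as the definition when $I$ is singular. The
\emph{efficiency bound} of a model is the supremum of \eqref{eq:cr} over its
regular submodels.

\paragraph{Regular estimators:}
An estimator $\hat R$ is \emph{regular with limit $W$} along a submodel if, for
every $u\in\mathbb{R}^d$, we have $\sqrt n(\hat R-R_{u/\sqrt n})\dto W$ when the
data are drawn with $\theta=u/\sqrt n$. It is regular in a model if this holds
along each regular submodel.

\section{Efficiency Bound under a Covariate Shift}
\label{sec:bound}

We first state the result and then describe the two devices that prove it.

\begin{theorem}[Efficiency bound]
\label{thm:bound}
Suppose that Assumption~\ref{asm:overlap} holds, and let
\[
\Upsilon=\rho^{-1}\E\big[r^2(X)w^2(A,X)\var[Y\mid A,X]\big]
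+(1-\rho)^{-1}\var[v(Z)].
\]
\begin{enumerate}
\item[(i)] The efficiency bounds of $\cm$ and $\cmf$ both equal $\Upsilon$.
\item[(ii)] If an estimator is regular in either model with limit $W$, then
$\E[W^2]\ge\Upsilon$.
\end{enumerate}
\end{theorem}

We can write $\Upsilon=\rho\E[\psi_1^2]+(1-\rho)\E[\psi_2^2]$ in terms of the
bounded, mean-zero functions
\[
\psi_1(x,a,y)=\frac{g(a,x)\{y-f(a,x)\}}{\rho},\qquad
\psi_2(z)=\frac{v(z)-R}{1-\rho}.
\]

The first device pairs the \emph{true} weight $g$ with the \emph{perturbed}
regression $f_\theta$. The quantity $g(Y-f_\theta)+v_\theta(Z)$ has mean $R$
under the truth, where its weight is correct. It has mean $R_\theta$ under
$\theta$, where its regression is correct. Hence, $R_\theta-R$ is the change in
the mean of one bounded function, and \eqref{eq:regular} controls such changes
directly.

\begin{lemma}
\label{lem:diff}
Under Assumption~\ref{asm:overlap}, every regular submodel of $\cm$ satisfies
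\begin{equation}
\label{eq:exact}
R_\theta-R=(\E_\theta-\E)[g(Y-f_\theta)]+(\E_\theta-\E)[v_\theta(Z)].
\end{equation}
Moreover, $R_\theta$ is differentiable at $0$, with
$\nabla R=\rho\E[\psi_1s_1]+(1-\rho)\E[\psi_2s_2]$.
\end{lemma}

The second device is one explicit submodel. Keep $p(x)$ and $\bpol(a\mid x)$
unchanged, and set
\begin{equation}
\label{eq:tilt}
p_\theta(y\mid a,x)=p(y\mid a,x)\{1+\theta_1\psi_1(x,a,y)\},\qquad
q_\theta(z)=q(z)\{1+\theta_2\psi_2(z)\}.
\end{equation}
These are densities for small $\theta\in\mathbb{R}^2$, since $\psi_1$ and
$\psi_2$ are bounded and integrate to zero against $p(y\mid a,x)$ and $q(z)$,
respectively. The left side of \eqref{eq:regular} vanishes for
$s_1=(\psi_1,0)^\top$ and $s_2=(0,\psi_2)^\top$. Thus, \eqref{eq:tilt} is a
regular submodel of $\cmf$. It attains the supremum in (i), and it is the only
submodel used in the proof of (ii).

\begin{remark}[Other conventions]
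The submodel \eqref{eq:tilt} is smooth, is differentiable in quadratic mean, and
has a separate parameter for each sample. Near $0$, its members satisfy
Assumption~\ref{asm:overlap} with $2C_1$ in place of $C_1$. If some $\psi_j$
vanishes almost surely, we may delete $\theta_j$. Therefore,
Theorem~\ref{thm:bound} is unchanged if submodels are required to have any of
these properties. The proof of (ii) also works along any subsequence of sample
sizes, which covers the replicated datasets of \citet{KUY2020}.
\end{remark}

\begin{remark}[Efficient influence function]
Define
\begin{equation}
\label{eq:phi}
\phi=\frac1n\Big\{\sum_{i}\psi_1(X_i,A_i,Y_i)+\sum_j\psi_2(Z_j)\Big\}.
\end{equation}
Lemma~\ref{lem:diff} says that $\phi$ is a gradient, that is,
$\nabla R=\E[\phi S]$ for the score $S$ of the whole dataset. In
\eqref{eq:tilt}, the two coordinates of $S$ add up to $n\phi$. Any other gradient
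$\phi'$ thus satisfies $\E[\phi'\phi]=\E[\phi^2]$, so $\phi$ has the smallest
norm. This recovers the efficient influence function of \citet{KUY2020}.
\end{remark}

\section{Efficient OPE under a Covariate Shift}
\label{sec:ope}

We next recall the doubly robust estimator under a covariate shift (DRCS). Fix
$\xi\ge2$. Independently of the data, split the historical sample into folds
$I_1,\dots,I_\xi$ of equal size, and the evaluation sample into folds
$J_1,\dots,J_\xi$ of equal size. From the data $\cS_k$ outside $I_k$ and $J_k$,
construct estimators $\hat r_k$, $\hat w_k$, and $\hat f_k$. Put
$\hat g_k=\hat r_k\hat w_k$ and
$\hat v_k(z)=\int\hat f_k(a,z)\epol(a\mid z)\,\mathrm{d}a$. With $\E_{I_k}$ and
$\E_{J_k}$ denoting averages over the folds, the estimator is
\[
\drcs=\frac1\xi\sum_{k=1}^\xi\hat R_k,\qquad
\hat R_k=\E_{I_k}[\hat g_k(Y-\hat f_k)]+\E_{J_k}[\hat v_k(Z)].
\]

\begin{theorem}[Efficiency]
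\label{thm:attain}
Suppose that Assumption~\ref{asm:overlap} holds. For each $k$, suppose that
$\alpha=\|\hat g_k-g\|_2$ and $\beta=\|\hat f_k-f\|_2$ satisfy
$\alpha=\op(1)$, $\beta=\op(1)$, and $\alpha\beta=\op(n^{-1/2})$. Then
$\drcs=R+\phi+\op(n^{-1/2})$, and
\[
\sqrt n(\drcs-R)\dto\mathcal{N}(0,\Upsilon).
\]
\end{theorem}

The norms are computed with the fitted functions held fixed. The rate conditions
are those of \citet[Theorem~2]{KUY2020}. Their Assumption~2, which bounds
$\hat r_k$, $\hat w_k$, and $\hat f_k$, is not needed, because we only take a
first moment of the product of the two errors.

\section{Comparison of Proofs}
\label{sec:compare}

Table~\ref{tab:compare} lists what replaces each step of the original proof of
Theorem~\ref{thm:bound}. Two differences also apply to the later approaches.

First, working directly with two-sample LAN \citep{McNeney2000,Kawato2026}
removes the replication step, but still requires a likelihood expansion and a
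convolution theorem. We never find the limit law of a likelihood ratio. We only
need its second moment, which factorizes over independent observations whether
or not they are identically distributed.

Second, the general argument of \citet{Chen2026} differentiates the nuisance
functions along a dense class of submodels. It then reaches the remaining
submodels through a Lipschitz bound in Hellinger distance, following
\citet{Luedtke2024}. Identity~\eqref{eq:exact} treats all submodels at once. It
needs only continuity of $f_\theta$, which takes one line to prove. The perturbed
weight $g_\theta$ never appears, so no overlap is needed away from the truth.

\begin{table}[ht]
\centering
\caption{Steps in the proof of the efficiency bound.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Task & \citet{KUY2020} & This paper\\
\midrule
Handle two samples & Replicate the whole dataset & No step needed\\
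Differentiate $R$ & Differentiate the factorized density & Identity \eqref{eq:exact}\\
Identify the bound & A tangent space for each model & Complete one square\\
Bound regular estimators & Convolution theorem & Cauchy--Schwarz inequality\\
\bottomrule
\end{tabular}
\end{table}

The general theory does give more. In particular, it represents the law of $W$
as a convolution with a normal law. That representation is not part of the
theorems considered here, and we do not derive it.

\section{Conclusion and Future Direction}
We proved the efficiency bound for OPE under a covariate shift, and its
attainment by DRCS, from relations \eqref{eq:residual}--\eqref{eq:jensen} and
elementary probability. The only distributional limit theorem used is the
classical central limit theorem, in the last step of Theorem~\ref{thm:attain}.
Sequential OPE also has doubly robust estimating functions, and it would be
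useful to see whether an identity like \eqref{eq:exact} shortens the efficiency
proofs there.

\begin{thebibliography}{99}

\bibitem[Brown(1992)]{Brown1992}
Brown, L.~D. An information inequality for the Bayes risk under truncated squared
error loss. Manuscript, Cornell University, 1992.

\bibitem[Chapman \& Robbins(1951)]{Chapman1951}
Chapman, D.~G. and Robbins, H. Minimum variance estimation without regularity
assumptions. \emph{Annals of Mathematical Statistics}, 22:581--586, 1951.

\bibitem[Chen et~al.(2008)]{Chen2008}
Chen, X., Hong, H., and Tarozzi, A. Semiparametric efficiency in GMM models with
auxiliary data. \emph{Annals of Statistics}, 36:808--843, 2008.

\bibitem[Chen et~al.(2026)]{Chen2026}
Chen, Y., Kennedy, E.~H., and Balakrishnan, S. On the equivalence between Neyman
orthogonality and pathwise differentiability. \emph{arXiv:2603.15817}, 2026.

\bibitem[Chernozhukov et~al.(2018)]{Chernozhukov2018}
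Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey,
W., and Robins, J. Double/debiased machine learning for treatment and structural
parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2023)]{Chernozhukov2023}
Chernozhukov, V., Newey, M., Newey, W.~K., Singh, R., and Syrgkanis, V.
Automatic debiased machine learning for covariate shifts.
\emph{arXiv:2307.04527}, 2023.

\bibitem[Derumigny \& Schmidt-Hieber(2023)]{Derumigny2023}
Derumigny, A. and Schmidt-Hieber, J. On lower bounds for the bias-variance
trade-off. \emph{Annals of Statistics}, 51, 2023. arXiv:2006.00278.

\bibitem[Hahn(1998)]{Hahn1998}
Hahn, J. On the role of the propensity score in efficient semiparametric
estimation of average treatment effects. \emph{Econometrica}, 66:315--331, 1998.

\bibitem[Hammersley(1950)]{Hammersley1950}
Hammersley, J.~M. On estimating restricted parameters. \emph{Journal of the
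Royal Statistical Society, Series B}, 12:192--240, 1950.

\bibitem[Kato(2025)]{Kato2025}
Kato, M. Semi-supervised treatment effect estimation with unlabeled covariates
for prediction-powered causal inference. \emph{arXiv:2511.08303}, 2025.

\bibitem[Kato et~al.(2020)]{KUY2020}
Kato, M., Uehara, M., and Yasui, S. Off-policy evaluation and learning for
external validity under a covariate shift. \emph{arXiv:2002.11642}, 2020.

\bibitem[Kato et~al.(2024)]{Kato2024}
Kato, M., Oga, A., Komatsubara, W., and Inokuchi, R. Active adaptive
experimental design for treatment effect estimation with covariate choices.
\emph{arXiv:2403.03589}, 2024.

\bibitem[Kawato(2026)]{Kawato2026}
Kawato, K. What should an experiment measure? Combining a short-term experiment
with confounded observational data to identify long-term treatment effects.
\emph{arXiv:2611.30599}, 2026.

\bibitem[Liu \& Brown(1993)]{Liu1993}
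Liu, R.~C. and Brown, L.~D. Nonexistence of informative unbiased estimators in
singular problems. \emph{Annals of Statistics}, 21:1--13, 1993.

\bibitem[Luedtke \& Chung(2024)]{Luedtke2024}
Luedtke, A. and Chung, I. One-step estimation of differentiable Hilbert-valued
parameters. \emph{Annals of Statistics}, 52, 2024. arXiv:2303.16711.

\bibitem[McNeney \& Wellner(2000)]{McNeney2000}
McNeney, B. and Wellner, J.~A. Application of convolution theorems in
semiparametric models with non-i.i.d.\ data. \emph{Journal of Statistical
Planning and Inference}, 91:441--480, 2000.

\bibitem[Pfanzagl(2001)]{Pfanzagl2001}
Pfanzagl, J. A nonparametric asymptotic version of the Cram\'er--Rao bound. In
\emph{State of the Art in Probability and Statistics}, IMS Lecture
Notes--Monograph Series 36, pp.\ 499--517, 2001.

\bibitem[Robins et~al.(1994)]{Robins1994}
Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. Estimation of regression
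coefficients when some regressors are not always observed. \emph{Journal of the
American Statistical Association}, 89:846--866, 1994.

\bibitem[Shimodaira(2000)]{Shimodaira2000}
Shimodaira, H. Improving predictive inference under covariate shift by weighting
the log-likelihood function. \emph{Journal of Statistical Planning and
Inference}, 90:227--244, 2000.

\bibitem[Stein(1956)]{Stein1956}
Stein, C. Efficient nonparametric testing and estimation. In \emph{Proceedings
of the Third Berkeley Symposium}, volume~1, pp.\ 187--195, 1956.

\bibitem[van~der Vaart(1998)]{Vaart1998}
van~der Vaart, A.~W. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem[Wei et~al.(2026)]{Wei2026}
Wei, T., Zheng, Z., Fang, E.~X., and Lu, J. Hypothesis-disciplined multi-agent
automated formalization of asymptotic statistical theory.
\emph{arXiv:2606.20642}, 2026.

\end{thebibliography}

\appendix

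\section{Proofs}
\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:diff}}
\begin{proof}
Relation \eqref{eq:residual} does not use overlap, so it also holds with
$(\E_\theta,f_\theta)$ in place of $(\E,f)$. Together with \eqref{eq:transport},
this gives
\begin{align*}
\E_\theta[g(Y-f_\theta)]+\E_\theta[v_\theta(Z)]&=0+R_\theta,\\
\E[g(Y-f_\theta)]+\E[v_\theta(Z)]&=\E[g(f-f_\theta)]+\E[gf_\theta]=R.
\end{align*}
Subtracting proves \eqref{eq:exact}. Its integrands are bounded uniformly in
$\theta$, so \eqref{eq:regular} yields
\begin{equation}
\label{eq:linear}
R_\theta-R=\theta^\top\big\{\E[s_1g(Y-f_\theta)]+\E[s_2v_\theta(Z)]\big\}
+o(|\theta|).
\end{equation}
Using \eqref{eq:residual} under both distributions again, we have
\[
\|f_\theta-f\|_2^2=(\E_\theta-\E)[(f_\theta-f)(Y-f_\theta)]
\le R_{\max}^2\int|h_\theta-h|\to0
\]
as $\theta\to0$. Then $\E[(v_\theta(Z)-v(Z))^2]\to0$ by \eqref{eq:jensen}. By
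the Cauchy--Schwarz inequality, we may thus replace $(f_\theta,v_\theta)$ by
$(f,v)$ in \eqref{eq:linear}. Finally, \eqref{eq:regular} and
$\int q_\theta=\int q$ imply $\E[s_2]=0$, so we may replace $v$ by $v-R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}
\begin{proof}
We prove the two parts in turn.

\paragraph{Step 1: Cram\'er--Rao bounds.}
By Lemma~\ref{lem:diff}, for every regular submodel of $\cm$ and every $u$,
\[
2u^\top\nabla R-u^\top Iu
=\Upsilon-\rho\E[(\psi_1-u^\top s_1)^2]-(1-\rho)\E[(\psi_2-u^\top s_2)^2]
\le\Upsilon.
\]
Equality holds for the submodel \eqref{eq:tilt} and $u=(1,1)^\top$. This
submodel lies in $\cmf\subset\cm$, which proves (i).

\paragraph{Step 2: Regular estimators.}
We may assume $\Upsilon>0$ and $\E[W^2]<\infty$. Fix $t>0$ and take
$\theta_n=(t,t)^\top/\sqrt n$ in \eqref{eq:tilt}. Lemma~\ref{lem:diff} gives
$\sqrt n(R_{\theta_n}-R)\to t\Upsilon$. By regularity,
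$T_n=\sqrt n(\hat R-R)$ therefore converges in distribution to $W$ under the
truth, and to $W+t\Upsilon$ under $\theta_n$.

The likelihood ratio of $\theta_n$ to the truth is
\[
L_n=\prod_i\Big\{1+\frac{t\psi_1(X_i,A_i,Y_i)}{\sqrt n}\Big\}
\prod_j\Big\{1+\frac{t\psi_2(Z_j)}{\sqrt n}\Big\}.
\]
Its factors are independent with mean one. Hence, $\E[L_n]=1$ and
\[
\E[L_n^2]=\Big(1+\frac{t^2\E[\psi_1^2]}{n}\Big)^{\rho n}
\Big(1+\frac{t^2\E[\psi_2^2]}{n}\Big)^{(1-\rho)n}\le e^{t^2\Upsilon}.
\]
Let $c_M(x)=\max\{-M,\min\{x,M\}\}$. By the Cauchy--Schwarz inequality,
\[
\big(\E_{\theta_n}[c_M(T_n)]-\E[c_M(T_n)]\big)^2
=\cov[L_n,c_M(T_n)]^2\le(e^{t^2\Upsilon}-1)\,\E[c_M^2(T_n)].
\]
Since $c_M$ is bounded and continuous and $|c_M(x)|\le|x|$, letting
$n\to\infty$ gives
\[
\big(\E[c_M(W+t\Upsilon)-c_M(W)]\big)^2\le(e^{t^2\Upsilon}-1)\,\E[W^2].
\]
As $M\to\infty$, the left side tends to $t^2\Upsilon^2$ by bounded convergence.
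Dividing by $t^2\Upsilon$ and letting $t\to0$ gives $\Upsilon\le\E[W^2]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}
\begin{proof}
The folds are independent of the data, so we treat them as fixed. For a given
$k$, put $\delta_g=\hat g_k-g$ and $\delta_f=\hat f_k-f$, and let
$\tilde R_k=\E_{I_k}[g(Y-f)]+\E_{J_k}[v(Z)]$. Expanding the product in
$\hat R_k$ gives
\[
\hat R_k-\tilde R_k
=\underbrace{\E_{I_k}[\delta_g(Y-f)-g\delta_f]+\E_{J_k}[\bar\delta_f(Z)]}_{U}
-\underbrace{\E_{I_k}[\delta_g\delta_f]}_{V}.
\]
Condition on $\cS_k$, on the event $\{\alpha,\beta<\infty\}$, whose probability
tends to one. The functions $\delta_g$ and $\delta_f$ are then fixed, and the
observations in $I_k$ and $J_k$ remain independent with their original
distributions. By \eqref{eq:residual} and \eqref{eq:transport}, $U$ has mean
zero. Adding the variances of its two averages and using \eqref{eq:jensen}, we
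get
\[
n\E[U^2\mid\cS_k]\le\frac{\xi(R_{\max}\alpha+C\beta)^2}{\rho}
+\frac{\xi C\beta^2}{1-\rho}.
\]
Also, $\E[|V|\mid\cS_k]\le\alpha\beta$ by the Cauchy--Schwarz inequality. The
rate conditions thus give
$b_n:=\sqrt n\,\E[|\hat R_k-\tilde R_k|\mid\cS_k]=\op(1)$. By the conditional
Markov inequality, for every $\epsilon>0$,
\[
P\big(\sqrt n|\hat R_k-\tilde R_k|>\epsilon\big)
\le\E[\min\{1,b_n/\epsilon\}]\to0.
\]
Because the folds have equal sizes, $\xi^{-1}\sum_k\tilde R_k=R+\phi$. Hence,
$\drcs=R+\phi+\op(n^{-1/2})$. By \eqref{eq:phi} and the central limit theorem,
$\sqrt n\,\phi$ is the sum of two independent terms with limits
$\mathcal{N}(0,\rho\E[\psi_1^2])$ and $\mathcal{N}(0,(1-\rho)\E[\psi_2^2])$.
These variances add up to $\Upsilon$.
\end{proof}

\end{document}
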